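# When weight averaging is a learning rate schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging the iterates of stochastic gradient descent (SGD) and decaying its learning rate are often treated as interchangeable. Sandler et al. (2023) paired each standard average with a schedule, assuming that gradients do not change along the trajectory, and conjectured that the losses agree under weaker assumptions. We determine when they do, in two settings.

The first has smooth, possibly nonconvex losses, regular gradient noise, a small learning rate $\lambda$ and runs much longer than $\lambda^{-2}$ steps. We give a necessary and sufficient condition for an average and a cooldown to have the same expected loss on every problem, up to $o(\lambda)$ on average along the trajectory. The two-point average matches the halved rate. Uniform and exponential averages do not match the proposed schedules, and we find the schedules that they do match.

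The second has convex losses and stochastic gradients with bounded second moment. Here we compare worst cases at any finite horizon, and the verdict reverses. For nonincreasing rates and nondecreasing averaging weights, the average and the proposed schedule have exactly the same worst-case loss, which we compute. The average of two nonadjacent iterates is strictly worse than the halved rate unless the steps are very small.

## 1 Introduction

SGD with a constant learning rate settles at a loss that is kept high by gradient noise. One can lower this loss by decaying the rate or by averaging checkpoints. Sandler et al. (2023) observed on ImageNet that the two remedies give nearly the same result. They paired stochastic weight averaging (SWA), the exponential moving average (EMA) and the two-point average each with a schedule.

Their rule is to scale every step by the fraction of the averaging weight that comes after it. It is exact if both runs see the same gradients. Over useful windows they do not, and the two runs end far apart. Sandler et al. conjectured that the losses can agree nonetheless, and left open a theory for the entire trajectory.

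**Contributions.** Agreement of losses can be asked of each problem separately or of the worst case over a class. We answer both questions (Table 1).

- For smooth nonconvex losses, small learning rates and long runs, Theorem 1 characterizes the averages and cooldowns whose losses match on every problem. It assumes neither stationarity nor any structure of the set of minima. Each average over a bounded window has an essentially unique matching cooldown. It is determined by the distribution of the *time between two checkpoints* drawn from the average.
- For convex losses with gradients bounded in second moment, Theorem 2 gives the exact worst-case loss of every positive schedule. It shows that a wide class of averages has exactly the loss of the proposed schedule. Outside degenerate cases, it also shows that this class cannot be enlarged.
- For a constant rate and positive, nondecreasing, log-concave weights, Theorem 3 extends the convex equivalence to momentum and Schedule-Free SGD, with an explicit small error.

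| Average | Proposed rate at step $i$ | Same loss on every smooth problem? | Rate that does match | Same convex worst case? |
|---|---|---|---|---|
| SWA, window $k$ | $\lambda(1-i/k)$ | no | $\lambda\operatorname{sech}^2(2i/k)$ | exactly |
| EMA, decay $\delta$ | $\lambda(1-(1-\delta)^{k-i})$ | no | $\lambda/(1+e^{2\delta(i-i_0)})$ | exactly |
| Two points, $k$ apart | $\lambda/2$ | yes | $\lambda/2$ for $k$ steps | no |

*Table 1. The third and fourth columns are in the sense of Theorem 1, and the last is in the sense of Theorem 2. The EMA rates are written in the limit $\delta k\to\infty$. Section 5 gives the details.*

**Paper organization.** Section 2 reviews earlier work and Section 3 examines one quadratic example. Section 4 presents the theorems, Section 5 applies them, and Section 6 lists open questions. The longer proofs are in the supplementary materials.

## 2 Related work

Iterate averaging was analyzed by Polyak and Juditsky (1992) and popularized in deep learning by Izmailov et al. (2018). Hägele et al. (2024), Tian et al. (2025) and Meterez et al. (2026) test it as a replacement for learning rate decay in language models.

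Small-step SGD is often analyzed near a quadratic minimum (Mandt et al., 2017) or a manifold of minima (Li et al., 2022). Qiu et al. (2025) give a perturbative model for the loss under a schedule. Sandler et al. compute the stationary covariance of an arbitrary average on a quadratic, and the term $\mathbb E e^{-h|X-X'|}$ below is the small-step form of their formula. Our passage to general losses rests on a time-averaged form of a fluctuation–dissipation relation of Yaida (2018).

For Lipschitz convex losses, Zamani and Glineur (2025) found the exact last-iterate error for constant steps and proved that linear decay is minimax optimal. Defazio et al. (2023) transferred the classical *upper bound* for averaging to a schedule, for weights proportional to the step sizes. Schaipp et al. (2025) found that such bounds track practical training curves. Zoll and Grimmer (2026) characterized all minimax optimal fixed-step methods and showed that they share their output coefficients. That is an exact equivalence for one effective schedule, the optimal linear decay. Theorem 2 treats every effective schedule. Other sharp results on averaging concern noiseless smooth descent (Luner and Grimmer, 2025), quadratics (Shen and Li, 2026), and optimal weights for subgradient methods (Zhu et al., 2026).

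Our convex proofs use three known devices. The moving comparison point is due to Zamani and Glineur. Separable hard instances with one random kick per coordinate appear in the exact last-iterate bounds of Grimmer and Shen (2026) and Condat and Richtárik (2026), for smooth and proximal SGD. Our noiseless instance has the form used by Harvey et al. (2019) and by Zamani and Glineur.

## 3 Motivating observations

Take $L(\theta)=h\theta^2/2$ with stochastic gradient $h\theta\pm1$, and start at stationarity. Let $\lambda\to0$ with $z=\lambda hk$ fixed. The calculation in Appendix A.4 gives the following losses, relative to that of the last iterate:

$$
\text{SWA: }\ \frac{2(z-1+e^{-z})}{z^2},\qquad
\text{linear decay: }\ \int_0^1e^{-zu^2}du .
$$

These agree to first order in $z$, but at $z=20$ they are about $0.095$ and $0.198$. Yet the gradient of a fixed sample changes by only $O(\sqrt\lambda)$ over the window. Nearly constant gradients are therefore not enough for a match.

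For the two-point average and the halved rate, both ratios equal $(1+e^{-z})/2$, for every $z$. An identity that holds at every curvature has a chance of surviving when the curvature changes along the trajectory. Theorem 1 shows that it does.

## 4 Analytical model

Throughout, $L:\mathbb R^d\to\mathbb R$ is the loss, $g(\theta,x)$ is a stochastic gradient, and the samples $x$ are i.i.d. The Euclidean norm is $|\cdot|$.

### Weight averaging: the loss along the trajectory

**Assumption S.** $L$ is bounded below. For some $K$, its Hessian $H(\theta)$ has norm at most $K$ and is $K$-Lipschitz. The noise $\xi(\theta,x)=g(\theta,x)-\nabla L(\theta)$ has mean zero, is $K$-Lipschitz in $\theta$, and satisfies $|\xi|\le K(1+|\nabla L(\theta)|)$. Its covariance is denoted $\Sigma(\theta)$.

This covers the random quadratic model of Sandler et al. when the coefficients are bounded and the mean Hessian is invertible. It also allows saddles, degenerate minima and degenerate noise.

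Let $\theta_0,\theta_1,\dots$ be SGD with constant rate $\lambda$. We measure windows in units of $1/\lambda$ steps.

- An *average* is specified by a bounded random variable $X\ge0$. Its output from time $t$ is $\bar\theta_t=\mathbb E_X\,\theta_{t+\lfloor X/\lambda\rfloor}$. Put $Y=|X-X'|$, where $X'$ is an independent copy of $X$.
- A *cooldown* is specified by a profile $p(u)=\mathbb P(U>u)$, where $U\ge0$ has finite mean. Its output $\theta'_t$ is the end of a side-trip from $\theta_t$ with rates $\lambda p(\lambda i)$, $0\le i<n_\lambda$, where $\lambda n_\lambda\to\infty$. Put $\Lambda(u)=\int_u^\infty p$.

The rule of Sandler et al. is $U=X$. We say that the average and the cooldown *match* on a problem if, from any fixed $\theta_0$,

$$
\frac1N\sum_{t<N}\big|\mathbb EL(\bar\theta_t)-\mathbb EL(\theta'_t)\big|=o(\lambda)
\qquad\text{whenever }\lambda\to0,\ N\lambda^2\to\infty .
$$

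**Theorem 1.** *Let $\chi(h)=\mathbb Ee^{-hY}-\mathbb Ee^{-2h\Lambda(U)}$. Under Assumption S, in the limit above,*

$$
\frac1N\sum_{t<N}\Big|\mathbb E\Big[L(\bar\theta_t)-L(\theta'_t)-\frac\lambda4\operatorname{tr}\big(\Sigma(\theta_t)\,\chi(H(\theta_t))\big)\Big]\Big|=o(\lambda).\tag{1}
$$

*Moreover:*

*(a) The pair matches on every problem satisfying Assumption S if and only if $Y$ and $2\Lambda(U)$ have the same law.*

*(b) Every average has exactly one such cooldown, up to an initial stretch at full rate. With $T=\operatorname{ess\,sup}Y$, it is*

$$
p(u(r))=\mathbb P(Y<r),\qquad u(r)=\int_r^T\frac{ds}{2\,\mathbb P(Y<s)},\qquad 0<r\le T,\tag{2}
$$

*and $p=0$ outside the range of $u$.*

*(c) Suppose the law of $X$ consists of finitely many atoms and a bounded density. Then $U=X$ satisfies (a) if and only if $X$ is constant or uniform on two points.*

Taking $U=0$ in (1) shows that the gain from averaging is itself on the scale $\lambda$. An error of $o(\lambda)$ thus resolves its leading constant.

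**Proof.** Formula (1) is proved in Appendix A.

(a) Equal laws give $\chi=0$. Conversely, a match on the quadratics of Section 3 forces $\chi(h)=0$ for all $h>0$, and Laplace transforms determine laws.

(b) Where $p(u)>0$, we have $\Lambda(U)<\Lambda(u)$ exactly when $U>u$. The condition in (a) is therefore equivalent to

$$
2\Lambda(0)\ge T,\qquad p(u)=\mathbb P\big(Y<2\Lambda(u)\big)\quad\text{for all }u.\tag{3}
$$

Now $\Lambda'=-p$ almost everywhere, and $\mathbb P(Y<s)>0$ for $s>0$. Separating variables shows that the solutions have $p=1$ while $2\Lambda>T$ and follow (2) afterwards.

(c) Suppose $U=X$ satisfies (3), and let $u_*=\operatorname{ess\,sup}X$. If $X$ has no atoms, then $\mathbb P(Y<r)=O(r)$. Since $\Lambda(u)\le(u_*-u)p(u)$, this contradicts (3) as $u\uparrow u_*$.

So let the atoms be $x_1<\dots<x_n$. As $\Lambda$ decreases strictly on $[0,u_*]$, the variable $2\Lambda(X)$ has exactly $n$ atoms. Hence the numbers $|x_i-x_j|$ take only $n$ values. This forces the $x_i$, and so the atoms of $Y$, to be equally spaced. But then the gaps $\Lambda(x_i)-\Lambda(x_{i+1})$ decrease strictly, because $p$ drops at each atom. Thus $n\le2$.

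The total atomic mass of $Y$ is the square of that of $X$, so both equal one. If $n=2$ and $q=\mathbb P(X=x_1)$, comparing the nonzero atoms gives $q=2q(1-q)$, so $q=1/2$. Conversely, in that case both $Y$ and $2\Lambda(X)$ are uniform on $\{0,x_2-x_1\}$. For constant $X$ both vanish. ∎

### Weight averaging: the worst-case loss

We now allow arbitrary step sizes and horizons. Fix $D,G>0$.

**Assumption C.** $L$ is convex and has a minimizer within distance $D$ of the starting point $\theta_1$. At every $\theta$, $\mathbb Eg(\theta,x)\in\partial L(\theta)$ and $\mathbb E|g(\theta,x)|^2\le G^2$.

In particular, $L$ is $G$-Lipschitz. The *worst-case loss* $W$ of a method is the supremum of $\mathbb EL(\text{output})-\min L$ over all such problems, in all dimensions.

Run $\theta_{k+1}=\theta_k-\lambda_kg_k$ for $k=1,\dots,N$, with $\lambda_k>0$. Return $\bar\theta=\sum_{k=1}^{N+1}\mu_k\theta_k$, where $\mu$ is a probability vector with $\mu_{N+1}>0$. Then

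$$
\bar\theta=\theta_1-\sum_{k=1}^N\hat\lambda_kg_k,\qquad \hat\lambda_k=\lambda_kQ_k,\qquad Q_k=\sum_{j>k}\mu_j .
$$

The *effective schedule* $\hat\lambda$ is the one proposed by Sandler et al.

More generally, a *linear method* returns $\theta_1-\sum_k\hat\lambda_kg_k$ for a fixed positive $\hat\lambda$. It evaluates $g_k$ at $\theta_1$ plus a linear combination of $g_1,\dots,g_{k-1}$. The coefficients may be adaptive, provided that the coefficient of $g_{k-1}$ is nonzero.

From $\hat\lambda$ alone, define $S_k=\sum_{j\ge k}\hat\lambda_j$ and, backwards from $A_{N+1}=0$,

$$
u_k=\max\big(A_{k+1},\hat\lambda_k^{1/2}\big),\qquad r_k=\hat\lambda_k/u_k^2\le1,\qquad A_k=u_k(1+r_k).
$$

Finally, put

$$
\Phi(D,A)=\inf_{V>A}\Big(\frac{D^2}{2V^2}+\frac{G^2V^2}2\Big),\qquad F(\hat\lambda)=\Phi(D,A_1)-G^2S_1 .
$$

The infimum is the value at $V=A$ if $D<GA^2$, and it is $GD$ otherwise.

**Theorem 2.** *Under Assumption C the following hold.*

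*(a) Every linear method has $W\ge F(\hat\lambda)$.*

*(b) Averaged SGD has $W=F(\hat\lambda)$ if*

$$
\mu_k\le r_kQ_k\qquad\text{for all }k<N.\tag{4}
$$

*Condition (4) holds for the last iterate of every schedule. It also holds whenever $\mu_k$ and $\mu_k/\lambda_k$ are nondecreasing.*

*(c) Under (4), a single noiseless problem is a worst case both for averaged SGD and for the last iterate of SGD with schedule $\hat\lambda$. On it, the two runs see the same gradients and return the same point.*

*(d) If $D<GA_1^2$ and $r_k<1$ for all $k<N$, then (4) is also necessary for averaged SGD to have $W=F(\hat\lambda)$.*

By (a) and (b), no linear method has a better worst case than plain SGD run with its effective schedule. Part (c) explains why the rule of Sandler et al. is exact here: their hypothesis of equal gradients holds on a hardest problem.

**Proof.** Parts (c) and (d) are proved in Appendix B.

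(a) Use coordinates $\theta^0,\dots,\theta^N$ and start at $\theta_1=De_0$. Set

$$
a_0=\min(G,D/A_1^2),\qquad b_1^2=G^2-a_0^2,\qquad a_k=r_kb_k,\qquad b_{k+1}^2=b_k^2-a_k^2,
$$

with $b_k\ge0$. Since $r_N=1$, we have $b_{N+1}=0$. Let $n(\theta)$ be the least $n\ge1$ such that $\theta^i=0$ for all $i\ge n$. With a uniform sign $\varepsilon$ as the sample, define

$$
L(\theta)=\sum_ia_i|\theta^i|,\qquad
g(\theta,\varepsilon)=\sum_ia_i\operatorname{sign}(\theta^i)e_i-\varepsilon\,b_{n(\theta)}e_{n(\theta)},
$$

where $\operatorname{sign}0=0$. Assumption C holds because $\sum_{i<n}a_i^2+b_n^2=G^2$ for every $n$.

By induction, the $k$-th query point has $n=k$ as long as $b_k>0$. So if $b_i>0$, then $g_k^i=0$ for $k<i$ and $g_i^i=-\varepsilon_ib_i$. For $k>i$, unbiasedness gives $\mathbb E[\varepsilon_ig_k^i]\le a_i$. Using $|\theta^i|\ge\varepsilon_i\theta^i$, with $\varepsilon_0=1$, we obtain

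$$
\mathbb EL(\text{output})\ge a_0(D-a_0S_1)+\sum_{i=1}^Na_i(\hat\lambda_ib_i-a_iS_{i+1}).\tag{5}
$$

We claim that the terms with $i\ge k$ sum to $b_k^2(A_k^2/2-S_k)$. Either $u_k=A_{k+1}$ or $r_k=1$, so the claim follows by backward induction from

$$
r_k^2(u_k^2-S_{k+1})+(1-r_k^2)\Big(\frac{u_k^2}2-S_{k+1}\Big)
=\frac{u_k^2(1+r_k^2)}2-S_{k+1}=\frac{A_k^2}2-S_k.\tag{6}
$$

The right side of (5) is therefore $a_0D-a_0^2A_1^2/2+G^2(A_1^2/2-S_1)=F(\hat\lambda)$.

(b) Replace $(\lambda_N,\mu_N,\mu_{N+1})$ by $(\hat\lambda_N/Q_{N-1},0,Q_{N-1})$. This changes neither $\hat\lambda$ nor the output, and it makes (4) hold at $k=N$ too.

Let $\mathbb E_k$ condition on the samples before step $k$. We show by backward induction that, for every $z$,

$$
\mathbb E_k\sum_{j\ge k}\mu_j\big(L(\theta_j)-L(z)\big)\le\Phi\big(Q_{k-1}|\theta_k-z|,A_k\big)-G^2S_k.\tag{7}
$$

For $k=N+1$ this is the Lipschitz bound. For $k\le N$, put

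$$
1-s=\frac{Q_{k-1}}{Q_k(1+r_k)},\qquad z'=(1-s)z+s\theta_k,\qquad w=\frac{Q_{k-1}(\theta_k-z)}{1+r_k}.
$$

Condition (4) says that $s\in[0,1)$. Direct substitution gives

$$
Q_k(\theta_{k+1}-z')=w-\hat\lambda_kg_k,\qquad(\mu_k+sQ_k)(\theta_k-z)=r_kw.
$$

By convexity,

$$
\mu_k\big(L(\theta_k)-L(z)\big)+Q_k\big(L(z')-L(z)\big)\le(\mu_k+sQ_k)\big(L(\theta_k)-L(z)\big)\le r_k\langle\mathbb E_kg_k,w\rangle .
$$

Add (7) for $k+1$ and $z'$, taking $V=u_k$ in $\Phi$. The left side of (7) is then at most

$$
r_k\langle\mathbb E_kg_k,w\rangle+\frac{\mathbb E_k|w-\hat\lambda_kg_k|^2}{2u_k^2}+\frac{G^2u_k^2}2-G^2S_{k+1}
\le\frac{Q_{k-1}^2|\theta_k-z|^2}{2A_k^2}+\frac{G^2A_k^2}2-G^2S_k .
$$

Here the inner products cancel, and we used (6). This is (7) when $Q_{k-1}|\theta_k-z|\le GA_k^2$. Otherwise, apply it at the point $z_0$ of the segment $[\theta_k,z]$ with $Q_{k-1}|\theta_k-z_0|=GA_k^2$. Adding $Q_{k-1}(L(z_0)-L(z))\le Q_{k-1}G|z_0-z|$ gives (7) again. Now take $k=1$ and a minimizer $z$. Jensen's inequality gives $W\le F(\hat\lambda)$.

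For the last iterate, (4) is trivial. Suppose that $\mu_k$ and $d_k=\mu_k/\lambda_k$ are nondecreasing. Condition (4) reads $d_ku_k^2\le Q_k^2$, and we prove this backwards from $k=N$. First, $d_k\hat\lambda_k=\mu_kQ_k\le Q_k^2$. It remains to show $d_kA_{k+1}^2\le Q_k^2$, which is trivial if $k=N$ or $d_k=0$. Otherwise, use the inductive hypothesis and the fact that $u+\hat\lambda/u$ increases for $u\ge\hat\lambda^{1/2}$:

$$
A_{k+1}\le\frac{Q_{k+1}}{\sqrt{d_{k+1}}}+\lambda_{k+1}\sqrt{d_{k+1}}=\frac{Q_k}{\sqrt{d_{k+1}}}\le\frac{Q_k}{\sqrt{d_k}}.\qquad∎
$$

### Weight averaging: feeding the average back

Let $\bar\theta_k=\sum_{i\le k}\mu_i\theta_i/P_k$, where $P_k=1-Q_k$. For $\beta_k\in[0,1]$, consider

$$
y_k=(1-\beta_k)\theta_k+\beta_k\bar\theta_k,\qquad\theta_{k+1}=\theta_k-\lambda g(y_k,x_k),\tag{8}
$$

with output $\bar\theta_{N+1}$. The case $\beta_k=0$ is ordinary averaging. The case $\beta_k=1$ is heavy-ball SGD with time-varying momentum, and intermediate values give Schedule-Free SGD (Defazio et al., 2024). All have $\hat\lambda_k=\lambda Q_k$.

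**Theorem 3** (proof in Appendix B.3). *Let $\mu_k$ be positive and nondecreasing, with $\gamma_k=\mu_{k+1}/\mu_k$ nonincreasing. Under Assumption C, every method (8) satisfies*

$$
0\le W-F(\hat\lambda)\le\frac{\lambda G^2}2\,\mu_{N+1}\frac{(\gamma_N-1)^2}{\gamma_N}.
$$

## 5 Examples

We take a constant base rate $\lambda$.

**Stochastic weight averaging.** For $X$ uniform on $[0,T]$, we have $\mathbb P(Y<r)=1-(1-r/T)^2$. Then (2) gives $u(r)=\frac T2\operatorname{artanh}(1-r/T)$, so

$$p(u)=\operatorname{sech}^2(2u/T).$$

This profile has the same area as linear decay, but it has an exponential tail.

In the convex setting, linear decay is exact. Average the last $n\ge2$ iterates. Put $M=N+1-n$, $s_0=n$ and $s_{i+1}=s_i+2+1/s_i$. Inside the window $A_k=(N+2-k)\sqrt{\lambda/n}$, so $A_1^2=\lambda s_M$. For $D\le G\lambda s_M$, both SWA and linear decay have

$$
W=\frac{D^2}{2\lambda s_M}+\frac{\lambda G^2}2\Big(1+\sum_{i<M}\frac1{s_i}\Big).
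$$

**Exponential moving average.** Let $X$ have density proportional to $e^{\kappa u}$ on $[0,T]$, corresponding to $\delta\approx\kappa\lambda$. By Theorem 1(c), the proposed schedule does not match on every problem. As $T\to\infty$, $\mathbb P(Y<r)\to1-e^{-\kappa r}$. The profile (2), recentered at its midpoint $u_0$, then tends to the logistic curve $1/(1+e^{2\kappa(u-u_0)})$.

In the convex setting, the normalized weights $\mu_k\propto(1-\delta)^{-k}$ increase, so Theorem 2(b) gives exact equality. Theorem 3 also applies, and its error bound tends to $\lambda G^2\delta^3/(2(1-\delta))$ as $N\to\infty$.

**Two-point average.** By Theorem 1, this average matches the halved rate on every problem satisfying Assumption S.

In the convex setting, put weight $1/2$ on $\theta_{N+1}$ and on some $\theta_k$ with $k<N$. For $j<N$ we have $A_{j+1}^2\ge4\hat\lambda_{j+1}\ge2\hat\lambda_j$, so $r_j<1$. Since $\mu_k=Q_k$, condition (4) fails. Also $A_1^2>2S_1\ge\lambda N$. By Theorem 2(d), the average is strictly worse than the halved rate whenever $\lambda\ge D/(GN)$.

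## 6 Open questions and conclusions

Each of the three equivalences proposed by Sandler et al. holds without the assumption of constant gradients, but they hold in different senses. The two-point rule holds problem by problem for small steps. The SWA and EMA rules hold exactly for the convex worst case.

Theorem 1 is asymptotic and averaged over time. It gives no rate, does not describe the initial descent, and covers only plain SGD. Extensions to adaptive optimizers and to steps near the stability limit remain open. Theorem 2 compares worst cases only, and it does not give the value of $W$ when (4) fails. We have not tested the new schedules on neural networks.

# Supplementary materials

## A Weight averaging on smooth losses

We prove (1). The idea is that a loss bounded below limits the total squared gradient along a run. Fresh noise alone uses up almost all of this allowance. At most times, the iterate must therefore be in equilibrium for its local quadratic model.

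Write $\nabla_t,H_t,\Sigma_t$ for the gradient, Hessian and noise covariance at $\theta_t$, and $\mathbb E_t$ for expectation given $\theta_t$. Set

$$
\langle Z_t\rangle=\frac1N\sum_{t<N}\mathbb EZ_t,\qquad\varrho_t^2=|\nabla_t|^2+\lambda,\qquad\omega_t=\min(\varrho_t^2,\varrho_t^3).
$$

Fix $R\ge1$ and let $m=\lceil R/\lambda\rceil$. Constants $C$ do not depend on $R$, $\lambda$ or $N$, while $C_R$ may depend on $R$. Every $o(\cdot)$ is taken at fixed $R$, and $\|\cdot\|_q$ is the $L^q$ norm. Note that $\operatorname{tr}\Sigma_t\le C(1+|\nabla_t|^2)$.

### A.1 Local linearization

**Lemma 4.** *Start SGD at $\theta$ with deterministic rates $\lambda_i\in[0,\lambda]$ of total at most $R+C$, and let $\Delta_i$ be its displacement. With $\nabla,H,\varrho,\omega$ evaluated at $\theta$, let*

$$y_0=0,\qquad y_{i+1}=y_i-\lambda_i\big(\nabla+Hy_i+\xi(\theta,x_i)\big).$$

*Then $\|\Delta_i\|_4+\|y_i\|_4\le C_R\varrho$ and*

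$$\|\nabla L(\theta+\Delta_i)-\nabla-Hy_i\|_2\le C_R\min(\varrho,\varrho^2).$$

*If $\bar\Delta$ and $\bar y$ are the same fixed convex combination of the $\Delta_i$ and of the $y_i$, then*

$$
|\mathbb EL(\theta+\bar\Delta)-L(\theta)-\mathbb Eq(\bar y)|\le C_R\,\omega,\qquad q(y)=\nabla^\top y+\tfrac12y^\top Hy .
$$

**Proof.** By Burkholder's inequality,

$$
\|\Delta_i\|_4\le\sum_{j<i}\lambda_j\big(|\nabla|+K\|\Delta_j\|_4\big)+C\Big(\lambda\sum_{j<i}\lambda_j\big(1+|\nabla|^2+\|\Delta_j\|_4^2\big)\Big)^{1/2}.
$$

Squaring gives $\|\Delta_i\|_4^2\le C_R\varrho^2+C_R\sum_{j<i}\lambda_j\|\Delta_j\|_4^2$, and Gronwall's inequality applies. The same argument bounds $y_i$.

The Taylor remainder of the gradient is at most $C\min(|\Delta_j|,|\Delta_j|^2)$. The martingale $\sum_j\lambda_j(\xi(\theta+\Delta_j,x_j)-\xi(\theta,x_j))$ has $L^2$ norm at most $C_R\sqrt\lambda\,\varrho$, and $\sqrt\lambda\le\min(1,\varrho)$. A second use of Gronwall's inequality gives $\|\Delta_i-y_i\|_2\le C_R\min(\varrho,\varrho^2)$. The gradient estimate follows.

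Finally, the Taylor remainder of $L$ is at most $C\min(|\bar\Delta|^2,|\bar\Delta|^3)$, and $\mathbb E|q(\bar\Delta)-q(\bar y)|\le C_R\varrho\,\|\bar\Delta-\bar y\|_2$. ∎

After $m$ steps at rate $\lambda$ from $\theta_t$, the linearized gradient is $b_t+Z_t$. Here $b_t=(I-\lambda H_t)^m\nabla_t$, and $Z_t$ is conditionally centered. Summing a geometric series gives

$$
\mathbb E_t|Z_t|^2=\frac\lambda2\operatorname{tr}\big(\Sigma_tH_t(I-e^{-2RH_t})\big)+O_R(\lambda^2\operatorname{tr}\Sigma_t).\tag{9}
$$

The same formula holds separately in each eigendirection of $H_t$.

### A.2 The total squared gradient

Apply Taylor's formula to one step. Use the cubic remainder if $|\nabla_t|\le1$ and the quadratic bound otherwise. This gives

$$
\mathbb E_tL(\theta_{t+1})\le L(\theta_t)-\lambda|\nabla_t|^2+\frac{\lambda^2}2\operatorname{tr}(\Sigma_tH_t)+C\lambda^2|\nabla_t|^2+C\lambda^3 .
$$

Sum over $t$ and use that $L$ is bounded below. For small $\lambda$ and every $M$,

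$$
\sum_{t<M}\mathbb E\varrho_t^2\le C/\lambda+C\lambda M.\tag{10}
$$

Hence $\langle\varrho_t^2\rangle=O(\lambda)$. The first $m$ times contribute only $o(\lambda)$ to this average, since $N\lambda^2\to\infty$. Summing again up to $N+m$, and bounding the error terms by (10), gives

$$
\langle|\nabla_{t+m}|^2\rangle\le\frac\lambda2\langle\operatorname{tr}\Sigma_tH_t\rangle+o(\lambda).\tag{11}
$$

### A.3 Local equilibrium

We first show that $\langle\omega_t\rangle=o(\lambda)$. Condition on a value of $\theta_t$ with $|\nabla_t|\le\lambda^{2/5}$. Lemma 4 gives $\|\nabla_{t+m}-b_t-Z_t\|_2\le C_R\lambda^{4/5}$ and

$$
\big\|(|b_t+Z_t|-\lambda^{1/4})_+\big\|_2\le\lambda^{-1/4}\|b_t+Z_t\|_4^2\le C_R\lambda^{11/20}.
$$

Therefore

$$\|\min(|\nabla_{t+m}|,\lambda^{1/4})\|_2\ge\|b_t+Z_t\|_2-o(\sqrt\lambda)\ge\|Z_t\|_2-o(\sqrt\lambda).$$

Here $\|Z_t\|_2\le C_R\sqrt\lambda$. Since $he^{-2Rh}\le1/R$ for all real $h$, (9) yields, uniformly over such $\theta_t$,

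$$
\mathbb E_t\min(|\nabla_{t+m}|^2,\sqrt\lambda)\ge\frac\lambda2\operatorname{tr}\Sigma_tH_t-\frac{C\lambda}R-o(\lambda).
$$

By (10) and Markov's inequality, the event $|\nabla_t|>\lambda^{2/5}$ contributes $O(\lambda^{1/5})$ to $\langle|\operatorname{tr}\Sigma_tH_t|\rangle$. So the last inequality also holds on average, without the restriction on $\theta_t$. Subtract it from (11), and remove the shift by $m$ using (10):

$$\langle(|\nabla_t|^2-\sqrt\lambda)_+\rangle\le C\lambda/R+o(\lambda).$$

The left side does not depend on $R$, so it is $o(\lambda)$. Splitting at $|\nabla_t|^2=2\sqrt\lambda$ shows that

$$\omega_t\le C\lambda^{1/4}\varrho_t^2+4(|\nabla_t|^2-\sqrt\lambda)_+ .$$

Thus $\langle\omega_t\rangle=o(\lambda)$.

Lemma 4 now gives $\langle|\nabla_{t+m}|^2\rangle=\langle|b_t|^2+|Z_t|^2\rangle+o(\lambda)$. Comparing (9) with (11), we get

$$\Big\langle|b_t|^2-\frac\lambda2\operatorname{tr}\big(\Sigma_tH_te^{-2RH_t}\big)\Big\rangle\le o(\lambda).$$

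Let $|H|=(H^2)^{1/2}$. Since $(|h|+h)e^{-2Rh}\le1/R$, it follows that

$$
\langle J_t\rangle\le\frac{C\lambda}R+o(\lambda),\qquad J_t:=|b_t|^2+\frac\lambda2\operatorname{tr}\big(\Sigma_t|H_t|e^{-2RH_t}\big).\tag{12}
$$

This bound also controls the directions of zero or negative curvature.

### A.4 Comparing the two outputs

Linearize at $\theta_t$, take $m$ constant steps, and then either average or cool down. The quadratic $q$ separates in an eigenbasis of $H_t$. Consider a direction with eigenvalue $h$ and noise variance $\sigma^2$. Let $v$ be its linearized gradient after the $m$ steps.

Solving the scalar recursion shows that the further expected change in $q$ is $\alpha_\lambda(h)\,\mathbb E_tv^2+\lambda\sigma^2\beta_\lambda(h)$. The coefficients do not depend on $R$. As $\lambda\to0$, they converge uniformly on $|h|\le K$ to the functions below, extended continuously to $h=0$. For the cooldown, this convergence uses that $p$ is monotone and integrable.

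For the average,

$$
\alpha=\frac{(\mathbb Ee^{-hX})^2-1}{2h},\qquad
\beta=\frac h2\,\mathbb E\int_0^{X\wedge X'}e^{-h(X+X'-2u)}du=\frac{\mathbb Ee^{-hY}-(\mathbb Ee^{-hX})^2}4 .
$$

For the cooldown,

$$
\alpha=\frac{e^{-2h\Lambda(0)}-1}{2h},\qquad
\beta=\frac h2\int_0^\infty p(u)^2e^{-2h\Lambda(u)}du=\frac{\mathbb Ee^{-2h\Lambda(U)}-e^{-2h\Lambda(0)}}4 .
$$

The last equality is $\mathbb E\varphi(U)=\varphi(0)+\int p\,\varphi'$ with $\varphi=e^{-2h\Lambda}$. Consequently, $h\alpha/2+\beta$ equals $(\mathbb Ee^{-hY}-1)/4$ for the average and $(\mathbb Ee^{-2h\Lambda(U)}-1)/4$ for the cooldown. Their difference is $\chi(h)/4$.

Let $b$ be the component of $b_t$ in this direction. By (9),

$$\mathbb E_tv^2=\frac{\lambda\sigma^2h}2+\Big(b^2-\frac{\lambda\sigma^2}2he^{-2Rh}\Big)+O_R(\lambda^2\sigma^2).$$

Put $\phi_t=\operatorname{tr}(\Sigma_t\chi(H_t))$. Summing over directions and applying Lemma 4 gives

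$$
\Big|\mathbb E_t\big[L(\bar\theta_{t+m})-L(\theta'_{t+m})\big]-\frac\lambda4\phi_t\Big|\le CJ_t+C_R\omega_t+o(1)\varrho_t^2 .
$$

By A.3, the right side has average at most $C\lambda/R+o(\lambda)$.

It remains to align the time indices. The function $\chi$ is entire, so $H\mapsto\chi(H)$ is Lipschitz on bounded sets. With $\Delta=\theta_{t+m}-\theta_t$, Assumption S gives

$$|\phi_{t+m}-\phi_t|\le C(|\Delta|+|\Delta|^2+|\nabla_t|^2),$$

which has average $O_R(\sqrt\lambda)$. Each of the first $m$ terms of (1) is at most $C\,\mathbb E\varrho_t^2$ by Lemma 4, so together they contribute $o(\lambda)$.

The left side of (1) is thus at most $C\lambda/R+o(\lambda)$. Since $R$ is arbitrary, (1) follows. ∎

## B Weight averaging on convex losses

We keep $a_i$, $b_i$, $n(\theta)$ and $\theta_1=De_0$ from the proof of Theorem 2(a).

### B.1 Proof of Theorem 2(c)

Let $w_k=\sum_{i<k}a_ie_i-b_ke_k$ for $1\le k\le N+1$, so that $|w_k|=G$. Take

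$$L(\theta)=\max\big(0,\max_k\langle w_k,\theta\rangle\big).$$

On the nonnegative orthant, $w_{n(\theta)}$ is a subgradient, and we let the oracle return it. Elsewhere it returns any subgradient.

Put $T_k=A_k^2/Q_{k-1}$. For $k<N$, condition (4) gives

$$T_k\ge u_k^2(1+r_k)/Q_k=\lambda_k+u_k^2/Q_k\ge\lambda_k+T_{k+1}.$$

Hence $T_k>\sum_{k\le l<N}\lambda_l$ for $k\le N$. Suppose that $k\le N$ and $g_j=w_j$ for all $j<k$. Then

$$
\theta_k^0=D-a_0\sum_{l<k}\lambda_l,\qquad
\theta_k^i=\lambda_ib_i\Big(1-\frac{Q_i}{u_i^2}\sum_{i<l<k}\lambda_l\Big)\quad(1\le i<k),
$$

and the other coordinates vanish. The first is positive because $a_0\le D/T_1$. The others are positive whenever $b_i>0$, because $u_i^2/Q_i\ge T_{i+1}$. The sequence $w_j$ is constant once $b_j=0$, so in all cases $g_k=w_k$.

This induction applies to both runs, since both satisfy (4) with the same $\hat\lambda$. Their common output has loss at least $\langle w_{N+1},\bar\theta\rangle$. This is the right side of (5), which equals $F(\hat\lambda)$. ∎

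### B.2 Proof of Theorem 2(d)

Under the hypotheses, $a_0,\dots,a_N$ and $b_1,\dots,b_N$ are positive. Suppose that $\mu_k>r_kQ_k$ for some $k<N$. Run averaged SGD on the problem from part (a). The vectors $p_j=(\varepsilon_i\theta_j^i)_i$ are deterministic. If $p_j^i\le0$ for some $i<j\le N$, then $\varepsilon_ig_j^i\le0<a_i$, and (5) is strict.

Assume instead that all these coordinates are positive. Choose $\nu\in\operatorname{span}(e_{k-1},e_k)$ with $\langle\nu,p_k\rangle=-1$ and $\langle\nu,p_{k+1}\rangle=0$. Note that $\langle\nu,p_j\rangle=0$ for $j<k$. Let $a'=(a_0,\dots,a_k,0,\dots,0)$ and

$$
L_s(\theta)=\max\Big(\sum_ia_i|\theta^i|,\ \sum_i(a'_i+s\nu^i)|\theta^i|\Big).
$$

For small $s>0$, this function is convex, $G$-Lipschitz and minimized at zero. Its first branch is active at $\theta_1,\dots,\theta_{k+1}$, and the two branches tie at $\theta_{k+1}$.

At the possible values of $\theta_{k+1}$, let the oracle use the second branch, with noise amplitude $b(s)=(G^2-|a'+s\nu|^2)^{1/2}$ in coordinate $k+1$. Later query points move by $O(s)$. They keep their signs, and the first branch is strictly larger there. So we may keep the old oracle at all other query points, and use an exact subgradient elsewhere. Points of different steps are distinct, because $n(\theta_j)=j$.

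The lower bound (5) becomes

$$
F(\hat\lambda)+\hat\lambda_{k+1}\big[a_{k+1}(b(s)-b_{k+1})-s\langle a',\nu\rangle\big]
=F(\hat\lambda)-s\hat\lambda_{k+1}(1+r_{k+1})\langle a',\nu\rangle+O(s^2).
$$

Put $c=a_{k-1}/p_k^{k-1}$. Then $c=Q_{k-1}/A_k^2$, because $u_{k-1}=A_k$ if $k>1$ and $a_0=D/A_1^2$ if $k=1$. Solving for $\nu$ gives

$$
\langle a',\nu\rangle=-c+\frac{r_k(1-\lambda_kc)}{\lambda_k}=\frac{r_kQ_k-\mu_k}{u_k^2(1+r_k)}<0 .
$$

Hence $W>F(\hat\lambda)$. ∎

### B.3 Proof of Theorem 3

The lower bound is Theorem 2(a). For the upper bound, multiply $L$ and $g$ by $\lambda$, so that we may take $\lambda=1$.

Given $v_{N+1}=V_{N+1}>0$, define backwards $v_k=Q_k/V_{k+1}$ and $V_k=V_{k+1}+v_k$, down to $k=0$. Put $V_{N+2}=0$, $\Delta_k=v_k-v_{k-1}$ and $\rho_k=\Delta_k/\mu_k$. From $\mu_k=Q_{k-1}-Q_k$ we get, for $1\le k\le N+1$,

$$
\mu_k=v_k^2-\Delta_kV_k=v_kv_{k-1}-\Delta_kV_{k+1}.\tag{13}
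$$

**Choice of the terminal value.** If $v_{N+1}^2=\mu_{N+1}$, then $\rho_{N+1}=0\le\rho_N$. If $v_{N+1}^2=\gamma_N\mu_{N+1}$, then $\rho_N=0\le\rho_{N+1}$. By continuity, we can choose a value in between with $\rho_N=\rho_{N+1}\ge0$. Then

$$0\le V_N^2-A_N^2\le\mu_{N+1}(\gamma_N-1)^2/\gamma_N.\tag{14}$$

For $k<N$ we have $Q_k\le2Q_{k+1}<A_{k+1}^2$. So $V_k^2$ and $A_k^2$ both evolve by the map $s\mapsto s+2Q_k+Q_k^2/s$. This map is increasing and 1-Lipschitz for $s\ge Q_k$. Hence (14) also holds for $V_1^2-A_1^2$.

**The sequence $\rho_k$ is nonincreasing.** Put $q_k=v_k/v_{k-1}$ and $n_k=V_{k+1}/v_k$. By (13),

$$
\gamma_k=q_kq_{k+1}^2R_k,\qquad R_k=\frac{1-n_k(q_{k+1}-1)/q_{k+1}^2}{1-n_k(q_k-1)},
$$

with positive numerator and denominator. Also by (13), the three quantities

$$\rho_k-\rho_{k+1},\qquad R_k-1,\qquad q_k-1-(q_{k+1}-1)/q_{k+1}^2$$

have the same sign.

We show backwards that $R_k\ge1$, $q_k\ge1$ and $\gamma_k\ge q_k^3$. At $k=N$ we have $R_N=1$ and $1\le q_N\le q_{N+1}$, which suffices.

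Let $k<N$. If $R_k<1$, then $q_k<q_{k+1}$. This gives $\gamma_k<q_{k+1}^3\le\gamma_{k+1}$, contrary to assumption. So $R_k\ge1$, and hence $q_k\ge1$. If $q_k\le q_{k+1}$, then $\gamma_k\ge q_k^3$ follows at once. Otherwise put $x=q_k-q_{k+1}>0$. We have $n_k\ge2$, because $v_{k+2}\ge v_{k+1}\ge v_k$. Therefore

$$
R_k\ge\frac{1-n_k(q_{k+1}-1)}{1-n_k(q_k-1)}\ge\frac1{1-2x}\ge(1+x)^2\ge\frac{q_k^2}{q_{k+1}^2},
$$

and again $\gamma_k\ge q_k^3$.

**The loss bound.** Fix $z$ and put $f=L-L(z)$. Define numbers $E_k$ by

$$\sum_{i\le k}\mu_iE_i=P_kf(\bar\theta_k).$$

For the analysis only, take one more step of (8). Let $\ell_j$ be the affine minorant of $f$ that touches it at $y_j$ and has slope $\mathbb E_jg_j$.

We have $E_j\le\ell_j(\theta_j)$. This is the online-to-batch inequality of Cutkosky (2019) and Defazio et al. (2024), and we recall its proof. For $j=1$ it is an equality. For $j>1$, let $\psi(s)=f(\bar\theta_{j-1}+s(\theta_j-\bar\theta_{j-1}))$. The point $\bar\theta_j$ has parameter $\alpha=\mu_j/P_j$, and $y_j$ has a parameter $\tau\in[\alpha,1]$. By convexity,

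$$
E_j=\psi(0)+\frac{\psi(\alpha)-\psi(0)}\alpha\le\psi(\tau)+(1-\tau)\frac{\psi(\tau)-\psi(0)}\tau\le\ell_j(\theta_j).
$$

Next, for every $k$,

$$\sum_{i\le k}\mu_i\big(\ell_j(\theta_i)-E_i\big)=P_k\big(\ell_j(\bar\theta_k)-f(\bar\theta_k)\big)\le0.$$

As $\rho_i$ is nonnegative and nonincreasing, summation by parts gives $\sum_{i<j}\Delta_i\ell_j(\theta_i)\le\sum_{i<j}\Delta_iE_i$.

Let $\zeta_j=v_{j-1}\theta_j-v_0z-\sum_{i<j}\Delta_i\theta_i$. Its coefficients sum to zero and $\ell_j(z)\le0$, so

$$\langle\mathbb E_jg_j,\zeta_j\rangle\ge v_{j-1}E_j-\sum_{i<j}\Delta_iE_i.$$

Multiply by $v_j$ and sum over $j\le N+1$. By (13), the right side becomes $\sum_j\mu_jE_j=f(\bar\theta_{N+1})$. For the left side, note that $\zeta_{j+1}=\zeta_j-v_jg_j$ and $\zeta_1=(\theta_1-z)/V_1$. Telescoping $|\zeta_j|^2$ and using $\sum_{j\ge1}v_j^2=V_1^2-2S_1$ yields

$$
\mathbb EL(\bar\theta_{N+1})-L(z)\le\frac{|\theta_1-z|^2}{2V_1^2}+G^2\Big(\frac{V_1^2}2-S_1\Big).
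$$

The Lipschitz argument used for (7) now gives $W\le\Phi(D,V_1)-G^2S_1$. Finally, $\Phi(D,V_1)-\Phi(D,A_1)\le G^2(V_1^2-A_1^2)/2$, and the bound (14) for $V_1^2-A_1^2$ completes the proof. ∎
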